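\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sect}[1]{\begin{center}{\large #1}\end{center}}
\newcommand{\subsect}[1]{\begin{center}{\it #1}\end{center}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{statement}{Statement}

\begin{document}

\begin{center}
\large\bf On the accuracy of continuous methods of approximation\\
by low rank matrices in the Chebyshev norm
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent
{\small If one factor of a low-rank approximation is fixed and its columns form a Chebyshev system, then the best approximation in the Chebyshev norm depends continuously on the matrix. We determine how much accuracy must be given up to keep continuity when both factors are free. For real $m\times n$ matrices with $m,n>r$, the optimal worst-case ratio between the error of a continuous method of rank $r$ and the best rank-$r$ error lies between $r+1$ and $r+3/2$. Raising the rank of the method helps very slowly. For matrices of unrestricted size, the optimal ratio has order $\sqrt r$ for all ranks from $2r$ up to any fixed power of $r$. A rank exponential in $r$ is necessary and sufficient for any fixed ratio greater than $3$, and the infimum of the ratio over all ranks is exactly $2$. The lower bounds are topological. The upper bounds are existence results and do not give fast algorithms.}

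\sect{1. INTRODUCTION}

A low-rank approximation is often one step of a longer computation, in which the matrix depends on parameters or is known inexactly. One then wants the approximation to change little when the matrix changes little. In the spectral norm this costs nothing, and in the Frobenius norm it costs at most a factor $\sqrt2$ once the rank is doubled. We show that entrywise approximation behaves quite differently.

All matrices below are real. For $A\in\RR^{m\times n}$ and $r\ge1$, put
\begin{equation}\label{problem}
\|A\|_C=\max_{i,j}|a_{ij}|,\qquad
\mu_r(A)=\min_{U\in\RR^{m\times r},\,V\in\RR^{n\times r}}\|A-UV^T\|_C .
\end{equation}
Morozov, Zamarashkin and Tyrtyshnikov \cite{MZT} approach (\ref{problem}) through the problem in which $V$ is fixed. If the columns of $V$ form a Chebyshev system, that is, any $r$ rows of $V$ are linearly independent, then the solution of that problem is unique and continuous in the data \cite[Theorems 2 and 3]{MZT}. We ask how far this continuity theorem extends to (\ref{problem}) itself, if both a larger error and a larger rank are allowed.

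A \emph{continuous method of rank $R$} is a continuous map $\Phi:\RR^{m\times n}\to\RR^{m\times n}$ with $\rank\Phi(A)\le R$ for all $A$. Only the matrix $\Phi(A)$ has to be continuous, not its factors. For $R\ge r$, let $\kappa_{m,n}(r,R)$ be the infimum of the numbers $K\ge0$ for which some such method satisfies
\begin{equation}\label{factor}
\|A-\Phi(A)\|_C\le K\mu_r(A)\qquad\text{for all }A\in\RR^{m\times n},
\end{equation}
and let $\kappa(r,R)=\sup_{m,n}\kappa_{m,n}(r,R)$. Our first result determines the factor for $R=r$ to within $1/2$:
\begin{equation}\label{main1}
r+1\le\kappa_{m,n}(r,r)<r+\tfrac32\qquad\text{for all }m,n>r .
\end{equation}
The lower bound is exact when $\min(m,n)=r+1$. For all $R\ge r$ we prove
\begin{equation}\label{main2}
\frac1{\mu_r(I_{R+1})}\le\kappa(r,R)\le1+\sqrt{\frac{r(R+1)}{R+1-r}},
\end{equation}
where $I_N$ is the identity matrix of order $N$. The two sides have the same order when $R$ is at most a fixed power of $r$. For larger $R$ we prove an upper bound that is also expressed through the identity matrix. It shows that, for fixed $K>3$, the least $R$ with $\kappa(r,R)\le K$ grows exponentially in $r$. Finally, $\kappa(r,R)\to2$ as $R\to\infty$, for every $r$.

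Section~2 describes earlier work, and Section~3 collects auxiliary facts. The lower bounds in (\ref{main1}) and (\ref{main2}) are proved in Section~4 and the upper bounds in Section~5. Section~6 treats large $R$. Section~7 lists the questions that remain open.

\sect{2. EXISTING RESULTS}

Work on problem (\ref{problem}) has mostly concerned the size of $\mu_r(A)$ and its computation. Udell and Townsend \cite{UT} showed that a rank logarithmic in the matrix size gives any fixed accuracy relative to $\|A\|_2$; see \cite{Bud} for refinements and \cite{Alon} for the identity matrix. The problem is NP-hard already for $r=1$ \cite{GS}. The alternating method of \cite{MZT} was developed further in \cite{MZO}. Goreinov and Tyrtyshnikov \cite{GT} proved that the skeleton approximation built on an $r\times r$ submatrix of maximal volume satisfies (\ref{factor}) with $K=(r+1)^2$. This approximation can jump when the submatrix changes.

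In unitarily invariant norms, continuity is obtained by the familiar shrinkage of singular values (see, for example, \cite{GLPW}). Replace each singular value $\sigma_k$ by $\max(\sigma_k-\sigma_{R+1},0)$. The result is continuous in $A$ and has rank at most $R$. Its spectral error $\sigma_{R+1}$ is optimal, and its squared Frobenius error is
\[
(R+1)\sigma_{R+1}^2+\sum_{k>R+1}\sigma_k^2\le\frac{R+1}{R+1-r}\sum_{k>r}\sigma_k^2 .
\]
The measurability and continuity of best low-rank approximations in Hilbert spaces are studied in \cite{Franco}.

In geometric approximation theory, continuous maps satisfying an inequality such as (\ref{factor}) with $R=r$ are called continuous multiplicative $\varepsilon$-selections. Their existence is tied to connectedness properties of the approximating set; see \cite{KKV,Tsarkov} and the survey \cite{ART}. We are not aware of earlier results on the optimal constant for low-rank matrices in the Chebyshev norm, or of a proof that it is bounded independently of the matrix size.

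Several of our tools are borrowed. Antipodal theorems are a standard source of lower bounds for continuous approximation methods \cite{DHM}, and Lemma~\ref{BU} is a special case of known theorems for products of spheres \cite{FH,Ramos}. The weights in Section~5.1 adapt the optimal designs of Kiefer and Wolfowitz \cite{KW}. Averages of projectors appear as a relaxation of subspace fitting in \cite{VVYZ}. Section~6.1 uses the leave-one-out argument of the sampling lemma \cite{GW}.

\sect{3. PRELIMINARIES}

\subsect{3.1. Elementary facts}

We write $y_j=Ye_j$ for the columns of a matrix $Y$, and $v^j=V^Te_j$ for the rows of a matrix $V$. The function $\mu_r$ is the distance to a closed set, so it is continuous.

The number $\kappa_{m,n}(r,R)$ does not increase with $R$. It does not decrease with $m$ or $n$: one can pad a matrix with zeros, which preserves $\mu_r$, apply a method for the larger size, and keep the leading block. If $\min(m,n)\le r$, the identity map has zero error, so we assume $m,n>r$ throughout.

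We also use the usual volume estimate. In a normed space of dimension at most $d$, a ball of radius $a$ contains at most $(1+2a/b)^d$ points with pairwise distances at least $b$. Hence it can be covered by at most that many balls of radius $b$.

\subsect{3.2. Approximation of the identity matrix}

For $N>r$, denote
\[
\omega_r(N)=1/\mu_r(I_N).
\]
Suppose that an $N\times N$ matrix $G$ of rank at most $r$ has unit diagonal and off-diagonal entries of modulus at most $c$. Then $\|I_N-G/(1+c)\|_C\le c/(1+c)$, and so
\begin{equation}\label{coherence}
\omega_r(N)\ge1+1/c .
\end{equation}
The following estimates use known constructions (compare \cite{Alon,BC,DeVore}). We include the short proofs.

\begin{statement}\label{identity}
Let $N>r\ge1$.
\begin{enumerate}
\item $\omega_r(N)\ge2$, with strict inequality if $r\ge2$.
\item $\omega_r(N)\ge1+\frac12\sqrt{r/\ln N}$.
\item If $w>2$ and $N>(3w/(w-2))^r$, then $\omega_r(N)<w$.
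\item If $d\ge1$ is an integer and $N\le r^d+1$, then $\omega_r(N)\ge\frac1{16d}\sqrt{rN/(N-r)}$.
\end{enumerate}
\end{statement}
\begin{proof}
1) Apply (\ref{coherence}) to the matrix of ones. For $r\ge2$, apply it to the Gram matrix of $N$ pairwise nonparallel unit vectors in the plane.

2) Take $N$ independent uniform vectors from $\{\pm r^{-1/2}\}^r$ and put $c=2\sqrt{(\ln N)/r}$. By Hoeffding's inequality, the inner product of a given pair exceeds $c$ in modulus with probability at most $2/N^2$. There are fewer than $N^2/2$ pairs, so (\ref{coherence}) applies to some outcome.

3) Let $\rank X\le r$ and $\|I_N-X\|_C\le1/w$. In the norm $\|\cdot\|_\infty$, the rows of $X$ have length at most $1+1/w$ and pairwise distances at least $1-2/w$. The volume estimate gives $N\le(3w/(w-2))^r$.

4) Put $s=N-r$, and first let $s\le N/4$. Choose a power of two $k$ with $2s\le k<4s$, and put $b=\lfloor N/k\rfloor\ge N/(2k)$. The Sylvester--Hadamard matrix $H$ of order $k$ is symmetric, with $H^2=kI$ and $\tr H=0$. Let $J$ be the $b\times b$ matrix of ones, and let $E$ be $(H\otimes J)/(b\sqrt k)$, padded with zeros to order $N$. Then $E$ has the eigenvalue $1$ with multiplicity $k/2\ge s$, so $\rank(I_N-E)\le r$. Since $\|E\|_C\le4\sqrt s/N$, we get $\omega_r(N)\ge N/(4\sqrt s)$, which suffices.

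If $s>N/4$, it suffices to show that $\omega_r(N)\ge\sqrt r/(8d)$. For $r<16$ this follows from part~1. For $r\ge16$, choose a prime $p$ with $\sqrt r/2\le p\le\sqrt r$, so that $p^4\ge r$. The graphs of the polynomials of degree at most $4d$ over $\mathbb F_p$ give $p^{4d+1}\ge N$ subsets of $\mathbb F_p^2$. Each has $p$ points, and any two share at most $4d$ points. Apply (\ref{coherence}) with $c=4d/p$ to the Gram matrix of $N$ of their normalized indicator vectors.
\end{proof}

\subsect{3.3. A theorem of Borsuk--Ulam type}

Let $S(b)=\{v\in\RR^b:\|v\|_\infty=1\}$.

\begin{lemma}\label{BU}
Let $N\ge2$, $k\ge1$ and $b_t=k(t-1)+1$ for $t=1,\dots,N$. Let $z^l_{st}$, where $1\le s<t\le N$ and $1\le l\le k$, be continuous real functions on $S(b_1)\times\dots\times S(b_N)$ such that
\[
z^l_{st}(\sigma_1v_1,\dots,\sigma_Nv_N)=\sigma_s\sigma_t\,z^l_{st}(v_1,\dots,v_N)
\quad\text{for all }\sigma\in\{\pm1\}^N .
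\]
Then these functions have a common zero.
\end{lemma}
\begin{proof}
The quotient by the sign changes is the product of the real projective spaces of dimensions $b_t-1$. Its cohomology ring modulo $2$ is
\[
\mathbb F_2[x_1,\dots,x_N]/(x_1^{b_1},\dots,x_N^{b_N}),
\]
where $x_t$ is the first Stiefel--Whitney class of the tautological line bundle $L_t$ of the $t$-th factor \cite{MS}. The functions define a section of the direct sum of $k$ copies of $\bigoplus_{s<t}L_s\otimes L_t$. The top Stiefel--Whitney class of this bundle is $\prod_{s<t}(x_s+x_t)^k$. In the lexicographic order with $x_N>\dots>x_1$, the leading term of this polynomial is $\prod_tx_t^{b_t-1}$, with coefficient $1$. So the class is nonzero, and every section vanishes somewhere.
\end{proof}

\sect{4. ON THE LOWER BOUNDS FOR CONTINUOUS METHODS}

\subsect{4.1. Methods of rank $r$}

A method satisfying (\ref{factor}) reproduces every matrix of rank at most $r$. If it is continuous and has rank $r$, this forces it to vanish at some positive definite matrix of order $r+1$.

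\begin{theorem}\label{lower1}
If $m,n>r$, then $\kappa_{m,n}(r,r)\ge r+1$.
\end{theorem}
\begin{proof}
It is enough to consider $m=n=r+1$. Let $\Phi$ be a continuous method of rank $r$ satisfying (\ref{factor}). Let $\mathcal S$ be the compact convex set of symmetric positive semidefinite matrices of trace $1$. Its relative boundary consists of its singular matrices, and $\Phi(A)=A$ there. If $\Phi$ had no zero in $\mathcal S$, then
\[
A\mapsto\frac{(\Phi(A)^T\Phi(A))^{1/2}}{\tr(\Phi(A)^T\Phi(A))^{1/2}}
\]
would be a retraction of $\mathcal S$ onto its boundary, contrary to Brouwer's theorem. So $\Phi(A)=0$ for some $A\in\mathcal S$, and this $A$ is positive definite.

The mean of $s^TA^{-1}s$ over $s\in\{\pm1\}^{r+1}$ is $\tr A^{-1}$. Hence, for some $s$,
\[
s^TA^{-1}s\ge\tr A^{-1}\ge\sum_i\frac1{a_{ii}}\ge\frac{r+1}{\|A\|_C}.
\]
The matrix $A-ss^T/(s^TA^{-1}s)$ annihilates $A^{-1}s$, so its rank is at most $r$. Therefore $(r+1)\mu_r(A)\le\|A\|_C=\|A-\Phi(A)\|_C$.
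\end{proof}

\subsect{4.2. Methods of arbitrary rank}

For $R>r$ a method need not reproduce the matrices of rank $R$, and a different argument is required. We construct a family of matrices, each as easy to approximate as $I_{R+1}$, on which no continuous method of rank $R$ has a smaller worst-case error than the zero matrix. Taking the best of $k$ methods does not help.

\begin{theorem}\label{lower2}
Let $R\ge r\ge1$, $k\ge1$, $N=R+1$ and $b_t=k(t-1)+1$. Let $\mathcal M$ be the set of block diagonal matrices
\[
A=\diag(v_1v_1^T,\dots,v_Nv_N^T),\qquad v_t\in S(b_t),
\]
of order $n=N+kN(N-1)/2$.
\begin{enumerate}
\item Every $A\in\mathcal M$ has $\|A\|_C=1$ and $\mu_r(A)=\mu_r(I_N)$.
\item For any continuous maps $\Phi_1,\dots,\Phi_k$ from $\mathcal M$ to the $n\times n$ matrices of rank at most $R$, there is $A\in\mathcal M$ such that $\|A-\Phi_l(A)\|_C\ge1$ for all $l$.
\end{enumerate}
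In particular, $\kappa(r,R)\ge\omega_r(R+1)$, and matrices of order $(R+1)(R+2)/2$ suffice for this bound.
\end{theorem}
\begin{proof}
1) We have $A=WW^T$, where $W=\diag(v_1,\dots,v_N)\in\RR^{n\times N}$. Each row of $W$ has at most one nonzero entry, of modulus at most $1$. So $\|A-WXW^T\|_C\le\|I_N-X\|_C$ for every $X$. On the other hand, $I_N$ is a submatrix of $A$. Both equalities follow.

2) Assume the contrary. Since $\mathcal M$ is compact, there is $\theta\in(0,1)$ with $\min_l\|A-\Phi_l(A)\|_C<\theta^2$ on all of $\mathcal M$. For $v\in S(b)$, define $f(v)\in\RR^b$ by
\[
f(v)_i=\frac{\sign(v_i)\max(|v_i|-\theta,0)}{\sum_j|v_j|\max(|v_j|-\theta,0)},
\]
where the subscripts in this formula denote coordinates. The map $f$ is continuous and odd, $f(v)^Tv=1$, and $\|f(v)\|_1\le1/\theta$. Put
\[
F=\diag(f(v_1),\dots,f(v_N))\in\RR^{n\times N},\qquad Z_l=F^T\Phi_l(A)F .
\]
Replacing each $v_t$ by $\sigma_tv_t$ leaves $A$ unchanged and multiplies $(Z_l)_{st}$ by $\sigma_s\sigma_t$. By Lemma~\ref{BU}, there is a point at which all the matrices $Z_l$ are lower triangular. At this point choose $l$ with $\|A-\Phi_l(A)\|_C<\theta^2$. Since $F^TAF=I_N$,
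\[
\|I_N-Z_l\|_C\le\theta^{-2}\|A-\Phi_l(A)\|_C<1 .
\]
So $Z_l$ is triangular with positive diagonal, and its rank is $N$. This contradicts $\rank\Phi_l(A)\le R$.
\end{proof}

{\bf Note 1.} Add a term $\eta\|u\|_2^2$, with any $\eta>0$, to each subproblem $\min_u\|a-Vu\|_\infty$ of the alternating method of \cite{MZT}. The solution is then unique and continuous in $(a,V)$, whether or not $V$ is Chebyshev. A fixed number of steps from a fixed starting matrix is therefore a continuous method, and Theorem~\ref{lower2} applies to the best of $k$ such runs. It does not apply to the limit of infinitely many steps, which need not be continuous.

\sect{5. ON THE PROBLEM OF CONSTRUCTING CONTINUOUS METHODS}

\subsect{5.1. Local approximations and weights}

Fix $m,n>r$ and $\delta>0$. Let $\Omega$ be the open set of $m\times n$ matrices of rank greater than $r$, and write $\varepsilon=\varepsilon(A)=(1+\delta)\mu_r(A)$. It is enough to construct methods on $\Omega$. Indeed, a continuous map on $\Omega$ satisfying (\ref{factor}) extends continuously by $\Phi(A)=A$, because $\mu_r$ is continuous and vanishes outside $\Omega$.

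The open sets $\{A\in\Omega:\|A-X\|_C<\varepsilon(A)\}$ with $\rank X\le r$ cover $\Omega$. So there are a locally finite partition of unity $(\lambda_\alpha)$ on $\Omega$ and constant matrices $X_\alpha=U_\alpha V_\alpha^T$, with $V_\alpha\in\RR^{n\times r}$ of rank $r$, such that
\begin{equation}\label{local}
\|A-X_\alpha\|_C\le\varepsilon\quad\text{whenever }\lambda_\alpha(A)>0 .
\end{equation}
We write $\E\,\xi_\alpha=\sum_\alpha\lambda_\alpha(A)\xi_\alpha$. The average $\E X_\alpha$ is continuous and has error at most $\varepsilon$, but its rank is not controlled. To control the rank, we first choose one Euclidean structure that suits the $V_\alpha$ on average.

Let $\Delta$ be the set of $q\in\RR^n$ with positive entries of sum $1$. For $q\in\Delta$, put
\[
Q=\diag(\sqrt{q_1},\dots,\sqrt{q_n}),\qquad |y|_q=\|Q^{-1}y\|_2 .
\]
Then $\|y\|_1\le|y|_q$, and $|y|_q^2=\sum_ky_k^2/q_k$ is jointly convex in $(q,y)$.

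{\bf Definition 1.} A matrix $Y\in\RR^{n\times n}$ \emph{reproduces} $V\in\RR^{n\times r}$ if $V^TY=V^T$, that is, if $V^Ty_j=v^j$ for all $j$.

If $Y$ reproduces $V_\alpha$, then $X_\alpha Y=X_\alpha$. For $V$ of rank $r$, the least squares matrix $Y^0=Q^2V(V^TQ^2V)^{-1}V^T$ reproduces $V$, and
\begin{equation}\label{leverage}
\sum_jq_j|y^0_j|_q^2=\sum_jq_j(v^j)^T(V^TQ^2V)^{-1}v^j=r .
\end{equation}
The next lemma turns a bound on such a weighted sum into a bound for every column.

\begin{lemma}\label{weights}
Let $\varphi:\Delta\times\RR^n\to[0,\infty)$ be convex. Suppose that for every $V\in\RR^{n\times r}$ of rank $r$ and every $q\in\Delta$ there is $Y$ reproducing $V$ with $\sum_jq_j\varphi(q,y_j)\le c$. Then for each $c'>c$ there are continuous maps $q:\Omega\to\Delta$ and $Y_\alpha:\Omega\to\RR^{n\times n}$ such that, everywhere on $\Omega$, the matrix $Y_\alpha$ reproduces $V_\alpha$ and
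\[
\E\,\varphi(q,Y_\alpha e_j)<c',\qquad j=1,\dots,n .
\]
\end{lemma}
\begin{proof}
Fix $A\in\Omega$. Call $(q,(Y_\alpha))$ a choice if $q\in\Delta$ and every $Y_\alpha$ reproduces $V_\alpha$. The choices form a convex set, on which the functions $c_j=\E\,\varphi(q,Y_\alpha e_j)$ are convex. Suppose that no choice has all $c_j<c'$. Then the convex set of vectors that dominate $(c_1,\dots,c_n)$ for some choice is disjoint from $\{z:z_j<c'\text{ for all }j\}$. By separation, there is a probability vector $\nu$ with $\sum_j\nu_jc_j\ge c'$ for every choice. Take $q_j=(1-\theta)\nu_j+\theta/n$ with $0<\theta<1$, and take the $Y_\alpha$ given by the hypothesis. Then
\[
c\ge\sum_jq_jc_j\ge(1-\theta)c',
\]
which is false for small $\theta$.

So every $A$ has a choice with all $c_j<c'$. The same choice works in a neighborhood of $A$, since the family $(\lambda_\alpha)$ is continuous and locally finite. Combine these choices by a second locally finite partition of unity. The inequalities are preserved by convexity.
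\end{proof}

\subsect{5.2. Averaged projectors}

For integers $R\ge s\ge1$, put $\tau=s/(R+1)$ and define continuous functions on $[0,1]$ by
\[
h(t)=\begin{cases}\dfrac1{1-t},&t\le\tau,\\[3mm]\dfrac{\tau}{(1-\tau)t},&t\ge\tau,\end{cases}
\qquad g(t)=1-(1-t)h(t).
\]

\begin{statement}\label{filter}
For $0\le t\le1$,
\begin{equation}\label{hbounds}
t(1-t)h(t)^2\le\frac\tau{1-\tau},\quad
(1-t)h(t)^2\le\frac1{1-\tau},\quad
t\,h(t)^2\le\frac\tau{(1-\tau)^2}.
\end{equation}
If $P$ is a convex combination of orthogonal projectors of rank at most $s$, then $\rank g(P)\le R$. The matrices $g(P)$ and $h(P)$ depend continuously on $P$.
\end{statement}
\begin{proof}
Each left-hand side in (\ref{hbounds}) increases on $[0,\tau]$, decreases on $[\tau,1]$, and equals the right-hand side at $\tau$. The eigenvalues of $P$ lie in $[0,1]$ and have sum at most $s=(R+1)\tau$. So at most $R$ of them exceed $\tau$, while $g=0$ on $[0,\tau]$. Continuity follows by approximating $g$ and $h$ uniformly by polynomials.
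\end{proof}

\subsect{5.3. The method}

The idea is to correct each reproducing matrix in directions that $X_\alpha$ annihilates, so that the average of the corrected matrices has rank at most $R$.

\begin{theorem}\label{upper1}
For all $R\ge r\ge1$,
\[
\kappa(r,R)\le1+\sqrt{\frac{r(R+1)}{R+1-r}} .
\]
In particular, $\kappa(r,r)\le1+\sqrt{r(r+1)}<r+\frac32$. If $\min(m,n)=r+1$, then $\kappa_{m,n}(r,r)=r+1$.
\end{theorem}
\begin{proof}
By (\ref{leverage}), Lemma~\ref{weights} applies with $\varphi=|y|_q^2$, $c=r$ and $c'=(1+\delta)r$. Take $s=r$ in Section~5.2. Let $P_\alpha$ be the orthogonal projector onto the range of $QV_\alpha$, and put
\[
B_\alpha=P_\alpha Q^{-1}Y_\alpha,\qquad P=\E P_\alpha,\qquad B=\E B_\alpha,\qquad
\Phi(A)=AQ\,g(P)B .
\]
The map $\Phi$ is continuous on $\Omega$, and $\rank\Phi(A)\le R$ by Statement~\ref{filter}.

Define the corrected matrices
\[
C_\alpha=B_\alpha-(I-P_\alpha)h(P)B .
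\]
Then $\E C_\alpha=g(P)B$. Since $X_\alpha QP_\alpha=X_\alpha Q$, we also have $X_\alpha QC_\alpha=X_\alpha Y_\alpha=X_\alpha$. Consequently
\[
A-\Phi(A)=\E\big[(A-X_\alpha)(I-QC_\alpha)\big].
\]
By (\ref{local}) and the inequality $\|Qx\|_1\le\|x\|_2$, the entries in column $j$ of this matrix have modulus at most
\begin{equation}\label{entry}
\varepsilon\big(1+\E\|C_\alpha e_j\|_2\big).
\end{equation}

Put $b_\alpha=B_\alpha e_j$, $b=\E b_\alpha$ and $G=(I-P)h(P)^2$, and let
\[
\ell=\E\|b_\alpha\|_2^2\le(1+\delta)r,\qquad \beta=b^TGb\ge0 .
\]
The vector $b_\alpha$ lies in the range of $P_\alpha$, so the two terms of $C_\alpha e_j$ are orthogonal. Thus
\[
\E\|C_\alpha e_j\|_2^2=\ell+b^Th(P)\,\E(I-P_\alpha)\,h(P)b=\ell+\beta .
\]
By the Cauchy--Schwarz inequality and the first bound in (\ref{hbounds}),
\[
\beta=\E\big[b_\alpha^TP_\alpha Gb\big]\le\ell^{1/2}\,(b^TGPGb)^{1/2}
\le\Big(\ell\,\frac{\tau}{1-\tau}\,\beta\Big)^{1/2}.
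\]
So $\beta\le\ell\tau/(1-\tau)$, and
\[
\E\|C_\alpha e_j\|_2^2\le\frac{\ell}{1-\tau}\le(1+\delta)\frac{r(R+1)}{R+1-r}.
\]
Substituting this in (\ref{entry}) and letting $\delta\to0$ proves the first assertion.

Now let $R=r$ and $\min(m,n)=r+1$. By transposition we may assume $n=r+1$. Let $P_\alpha$ project orthogonally onto the range of $V_\alpha$, and put $P=\E P_\alpha$ and $\Phi(A)=A\,g(P)$. For each row $a$ of $A$, the second bound in (\ref{hbounds}) and (\ref{local}) give
\begin{align*}
\|(I-g(P))a\|_2^2&\le(r+1)\,a^T(I-P)a\\
&=(r+1)\,\E\|(I-P_\alpha)a\|_2^2\le(r+1)n\varepsilon^2 .
\end{align*}
So $\|A-\Phi(A)\|_C\le(r+1)\varepsilon$. Let $\delta\to0$ and apply Theorem~\ref{lower1}.
\end{proof}

This completes the proofs of (\ref{main1}) and (\ref{main2}).

{\bf Note 2.} By Theorem~\ref{lower2} and part~4 of Statement~\ref{identity},
\[
\kappa(r,R)\ge\frac1{16d}\sqrt{\frac{r(R+1)}{R+1-r}}\qquad\text{for }r\le R\le r^d .
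\]
So $\kappa(r,R)$ has order $r/\sqrt{R+1-r}$ for $r\le R\le2r$, and order $\sqrt r$ for $2r\le R\le r^d$ with $d$ fixed.

{\bf Note 3.} Suppose that $\RR^r$ contains an equiangular tight frame of $R+1$ vectors, that is, unit vectors whose pairwise inner products have modulus $\sqrt{(R+1-r)/(rR)}$. Then (\ref{coherence}) and (\ref{main2}) give
\[
1+\sqrt{\frac{rR}{R+1-r}}\le\kappa(r,R)\le1+\sqrt{\frac{r(R+1)}{R+1-r}} .
\]
For example, the $28$ equiangular lines in $\RR^7$ give $4\le\kappa(7,27)<4.06$.

\sect{6. ON THE RANK NEEDED FOR A CONSTANT FACTOR}

The bound of Theorem~\ref{upper1} never falls below $1+\sqrt r$. To go further, we replace the least squares matrix $Y^0$ by a reproducing matrix whose columns have small $\ell_1$ norm. We keep the notation of Section~5.

\subsect{6.1. Reproducing matrices obtained by sampling}

\begin{lemma}\label{sampling}
Let $N>r$, $\rho=\omega_r(N)-1$, $0<\theta\le1$ and $M=\rho\sqrt{32rN/\theta^3}$. There are continuous maps $q:\Omega\to\Delta$ and $Y_\alpha:\Omega\to\RR^{n\times n}$ such that $Y_\alpha$ reproduces $V_\alpha$ and, for all $j$,
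\begin{equation}\label{l1l2}
\E\|Y_\alpha e_j\|_1\le(1+3\theta)\rho,\qquad \E|Y_\alpha e_j|_q^2\le M^2 .
\end{equation}
\end{lemma}
\begin{proof}
Note that $\rho\ge1$. In a finite list of vectors of $\RR^r$, call a member \emph{exposed} if it is not a linear combination of the other members with coefficients of $\ell_1$ norm at most $\rho$. A list has fewer than $N$ exposed members. Indeed, if $w_1,\dots,w_N$ were exposed, separation would give vectors $u_t$ with $u_t^Tw_t=1$ and $|u_t^Tw_s|<1/\rho$ for $s\ne t$. Then (\ref{coherence}) would give $\omega_r(N)>1+\rho$, which is false.

Fix $V$ of rank $r$ and $q\in\Delta$, and put $T=\lceil rN/\theta^2\rceil$. Draw indices $j,k_1,\dots,k_T$ independently with distribution $q$. Let $\pi_j$ be the probability, given $j$, that the first member of the list $v^j,v^{k_1},\dots,v^{k_T}$ is exposed. By symmetry,
\[
\sum_jq_j\pi_j\le\frac{N}{T+1}\le\frac{\theta^2}r .
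\]
If the first member is not exposed, choose $z\in\RR^n$ supported in $\{k_1,\dots,k_T\}$ with $V^Tz=v^j$ and $\|z\|_1\le\rho$. Otherwise put $z=0$. Let $\bar z_j$ be the expectation of the vector $z$ given $j$. An index $k$ is among $k_1,\dots,k_T$ with probability at most $Tq_k$. Hence
\[
V^T\bar z_j=(1-\pi_j)v^j,\qquad\|\bar z_j\|_1\le\rho,\qquad|(\bar z_j)_k|\le\rho Tq_k ,
\]
and the last two bounds give $|\bar z_j|_q^2\le\rho^2T$. The matrix with columns $y_j=\bar z_j+\pi_jy_j^0$ reproduces $V$. By (\ref{leverage}) and the Cauchy--Schwarz inequality,
\begin{gather*}
\sum_jq_j\|y_j\|_1\le\rho+\Big(r\sum_jq_j\pi_j^2\Big)^{1/2}\le\rho+\theta,\\
\sum_jq_j|y_j|_q^2\le2\rho^2T+2r\le4\rho^2T .
\end{gather*}
So Lemma~\ref{weights} applies with
\[
\varphi(q,y)=\|y\|_1+\frac{\theta}{4\rho T}|y|_q^2,\qquad c=(1+2\theta)\rho,\qquad c'=(1+3\theta)\rho .
\]
It gives the first bound in (\ref{l1l2}), and also $\E|Y_\alpha e_j|_q^2\le16\rho^2T/\theta\le M^2$.
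\end{proof}

\subsect{6.2. Reduction to the identity matrix}

We now reduce the rank of an average of local approximations, with a small error in the weighted Euclidean sense.

\begin{lemma}\label{compress}
Let $q:\Omega\to\Delta$ be continuous, and let $(\lambda'_\gamma)$ be a locally finite partition of unity on $\Omega$. Let $Z_\gamma$ be constant matrices of rank at most $s$ such that $\|A-Z_\gamma\|_C\le c\varepsilon$ whenever $\lambda'_\gamma(A)>0$. Put $Z=\sum_\gamma\lambda'_\gamma Z_\gamma$. If $R\ge2s$, there is a continuous matrix function $\widetilde Z$ on $\Omega$ of rank at most $R$ such that
\[
\|(Z-\widetilde Z)y\|_\infty\le2c\varepsilon\sqrt{s/R}\;|y|_q\qquad\text{for all }y\in\RR^n .
\]
\end{lemma}
\begin{proof}
Let $P_\gamma$ be the orthogonal projector onto the range of $QZ_\gamma^T$. It is continuous in $q$, because this range has constant dimension. Put $P=\sum_\gamma\lambda'_\gamma P_\gamma$ and $\widetilde Z=ZQ\,g(P)Q^{-1}$, with $\tau=s/(R+1)\le1/2$. By Statement~\ref{filter}, $\widetilde Z$ is continuous and has rank at most $R$.

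Fix $i$, and let $z_\gamma=QZ_\gamma^Te_i$ and $z=QZ^Te_i$. Each $z_\gamma$ with $\lambda'_\gamma>0$ lies within Euclidean distance $c\varepsilon$ of $QA^Te_i$. The mean $z$ minimizes the mean square distance, so $\sum_\gamma\lambda'_\gamma\|z_\gamma-z\|_2^2\le c^2\varepsilon^2$. Since $P_\gamma z_\gamma=z_\gamma$, we have $(I-P)z=\sum_\gamma\lambda'_\gamma P_\gamma(z_\gamma-z)$. With $w=Q^{-1}y$, this gives
\begin{align*}
|e_i^T(Z-\widetilde Z)y|&=|z^T(I-P)h(P)w|
=\Big|\sum_\gamma\lambda'_\gamma(z_\gamma-z)^TP_\gamma h(P)w\Big|\\
&\le c\varepsilon\,\big(w^TPh(P)^2w\big)^{1/2}\le c\varepsilon\frac{\sqrt\tau}{1-\tau}\|w\|_2 ,
\end{align*}
by the third bound in (\ref{hbounds}).
\end{proof}

Take $q$ and $Y_\alpha$ from Lemma~\ref{sampling}, and $Z$ and $\widetilde Z$ as in Lemma~\ref{compress}. Put $Y=\E Y_\alpha$ and $\Phi(A)=\widetilde ZY$. This map is continuous, has rank at most $R$, and satisfies
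\[
A-\Phi(A)=\E(A-X_\alpha)+\E\big[(X_\alpha-Z)Y_\alpha\big]+(Z-\widetilde Z)Y .
\]
By (\ref{l1l2}) and convexity, $|Ye_j|_q\le M$. Therefore
\begin{equation}\label{three}
\|A-\Phi(A)\|_C\le\varepsilon+\big\|\E[(X_\alpha-Z)Y_\alpha]\big\|_C+2c\varepsilon M\sqrt{s/R}.
\end{equation}
The simplest choice of $Z$ gives a converse to Theorem~\ref{lower2}, up to a constant factor in the error and a factor $O(r^2)$ in the rank.

\begin{theorem}\label{upper2}
Let $N>r\ge1$, $0<\theta\le1$ and $R\ge128r^2N/\theta^5$. Then
\[
\kappa(r,R)\le1+(2+7\theta)\big(\omega_r(N)-1\big).
\]
Consequently, for every $K>3$ there is a constant $C_K$ such that, for all $r\ge1$, the least $R\ge r$ with $\kappa(r,R)\le K$ satisfies
\[
\exp\Big(\frac{r}{4(K-1)^2}\Big)-1\le R\le C_K^{\,r}.
\]
\end{theorem}
\begin{proof}
Use (\ref{three}) with $Z=\E X_\alpha$, $s=r$ and $c=1$. If $\lambda_\alpha(A)>0$, then $\|X_\alpha-Z\|_C\le2\varepsilon$. So the middle term is at most $2(1+3\theta)\rho\varepsilon$. By the choice of $R$, the last term is at most $\theta\rho\varepsilon$. Letting $\delta\to0$ proves the first assertion.

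Given $K>3$, choose $w>2$ and $\theta\in(0,1]$ with $1+(2+7\theta)(w-1)\le K$, and take $N=\lfloor(3w/(w-2))^r\rfloor+1$. By part~3 of Statement~\ref{identity}, the rank $\lceil128r^2N/\theta^5\rceil\le C_K^{\,r}$ suffices. The lower bound on $R$ follows from Theorem~\ref{lower2} and part~2 of Statement~\ref{identity}.
\end{proof}

\subsect{6.3. The limiting factor}

The threshold $3$ in Theorem~\ref{upper2} arises because the mean of the $X_\alpha$ can be at distance almost $2\varepsilon$ from one of them. Using midranges in place of the mean removes this loss, at the cost of a much larger rank.

\begin{theorem}\label{limit}
For every $r\ge1$, $\lim_{R\to\infty}\kappa(r,R)=2$. If $r\ge2$, then $\kappa(r,R)>2$ for every $R\ge r$.
\end{theorem}
\begin{proof}
The lower bounds follow from Theorem~\ref{lower2} and part~1 of Statement~\ref{identity}. For the upper bound, fix $\theta\in(0,1]$. By part~3 of Statement~\ref{identity}, choose $N$ with $\rho=\omega_r(N)-1\le1+\theta$. Apply Lemma~\ref{sampling}, and choose an integer $L\ge2M^2/\theta^2$. The numbers $N$, $M$ and $L$ depend only on $r$ and $\theta$.

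For a tuple $\gamma=(\alpha_1,\dots,\alpha_L)$, put $\lambda'_\gamma=\lambda_{\alpha_1}\cdots\lambda_{\alpha_L}$. These functions form a locally finite partition of unity. Let $H_\gamma$ be the entrywise midrange of $X_{\alpha_1},\dots,X_{\alpha_L}$, that is, half the sum of their entrywise maximum and minimum. If $\lambda'_\gamma(A)>0$, then $\|A-H_\gamma\|_C\le\varepsilon$. Put $H=\sum_\gamma\lambda'_\gamma H_\gamma$.

We first show that
\begin{equation}\label{mid}
\big\|\E[(X_\alpha-H)Y_\alpha]\big\|_C\le\varepsilon\big((1+3\theta)\rho+\theta\big).
\end{equation}
Fix $A$ and a row index $i$. Draw $\alpha,\alpha_1,\dots,\alpha_L$ independently with distribution $(\lambda_\alpha(A))$. Let $p_{\alpha k}$ be the probability, given $\alpha$, that $(X_\alpha)_{ik}$ lies outside the closed interval spanned by the numbers $(X_{\alpha_l})_{ik}$. By symmetry, $\E p_{\alpha k}^2\le\E p_{\alpha k}\le2/(L+1)$. By (\ref{local}), $|(X_\alpha-H_\gamma)_{ik}|$ is at most $\varepsilon$ when $(X_\alpha)_{ik}$ lies in that interval, and at most $2\varepsilon$ in any case. Hence $|(X_\alpha-H)_{ik}|\le\varepsilon(1+p_{\alpha k})$. Now (\ref{mid}) follows from (\ref{l1l2}), because
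\[
\E\sum_kp_{\alpha k}|(Y_\alpha)_{kj}|
\le\Big(\E\sum_kq_kp_{\alpha k}^2\Big)^{1/2}\big(\E|Y_\alpha e_j|_q^2\big)^{1/2}
\le M\sqrt{2/L}\le\theta .
\]

Next we replace $H_\gamma$ by a nearby matrix of bounded rank. Put $D_l=X_{\alpha_l}-X_{\alpha_1}$ and $d_\gamma=\max_l\|D_l\|_C$. The rows of $D_l$ lie in a ball of radius $d_\gamma$, for the norm $\|\cdot\|_\infty$, in a subspace of dimension at most $2r$. By the volume estimate, they split into at most $\lceil1+4/\theta\rceil^{2r}$ classes of diameter at most $\theta d_\gamma$. Take the common refinement of these $L$ partitions of the row indices. The matrix $H_\gamma-X_{\alpha_1}$ is the midrange of the $D_l$, so its rows within one class differ by at most $\theta d_\gamma$. Replace each of these rows by a fixed representative of its class, and add $X_{\alpha_1}$ back. We obtain a constant matrix $Z_\gamma$ with
\[
\rank Z_\gamma\le s=r+\lceil1+4/\theta\rceil^{2rL},\qquad\|Z_\gamma-H_\gamma\|_C\le\theta d_\gamma .
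\]

If $\lambda'_\gamma(A)>0$, then $d_\gamma\le2\varepsilon$. So Lemma~\ref{compress} applies with $c=3$, and $\|Z-H\|_C\le2\theta\varepsilon$. From (\ref{l1l2}), (\ref{three}) and (\ref{mid}), letting $\delta\to0$, we get for $R\ge2s$
\[
\kappa(r,R)\le1+(1+2\theta)(1+3\theta)(1+\theta)+\theta+6M\sqrt{s/R}.
\]
Here $M$ and $s$ depend only on $r$ and $\theta$. It remains to let $R\to\infty$ and then $\theta\to0$.
\end{proof}

\sect{7. CONCLUSION}

The continuity of best Chebyshev approximation with one fixed factor extends to the full problem only with a loss of accuracy. For real matrices with more than $r$ rows and columns, this loss lies between $r+1$ and $r+3/2$. Unlike in the Frobenius norm, a moderate increase of the rank does not make it bounded. For matrices of unrestricted size, a constant factor requires a rank exponential in $r$, and no rank gives a factor below $2$.

Three questions remain. We do not know whether $\kappa_{m,n}(r,r)=r+1$ for all $m,n>r$. For $2<K\le3$, the proof of Theorem~\ref{limit} gives a rank doubly exponential in $r$, while the lower bound is singly exponential. Finally, our methods are assembled from near-best approximations by partitions of unity, and we have not estimated their computational cost or their modulus of continuity.

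\end{document}
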